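# Minimax limits of model selection for behavioral learning data: Exp3-IX versus Gradient Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule usually has to be inferred from a single sequence of choices. For bandit models, the known oracle inequalities use only about $\sqrt n$ of the $n$ choices and give an error of order $n^{-1/2}$, up to logarithms. This article determines how much the remaining choices can help. For Gradient Bandit, they bring the error down to $O(\log n/n)$. For Exp3-IX, the minimax risk is of order exactly $n^{-1/2}$ at every horizon from order $\sqrt n\log n$ up to $n$, even in a well-specified model with one unknown parameter. When the two rules compete, no oracle inequality has a remainder $o(n^{-1/2})$, even in a task with constant feedback. Both lower bounds hold for every estimator.

## 1 INTRODUCTION

### 1.1 Observing a Learner

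A person learns a given task only once, so a model of their learning is fitted on one sequence of dependent, non-stationary choices. Does a longer observation lead to a better fit?

Aubert et al. (2025) study the selection of contextual bandit models built from Exp3-IX or Gradient Bandit, with learning rates of order $n^{-1/2}$ in an experiment of $n$ trials. Their penalized likelihood criterion satisfies an oracle inequality on the first $T_\varepsilon\asymp\sqrt n$ trials, with an error of order $D\log^2 n/\sqrt n$ for a model with $D$ cells. They motivate this truncation by the lack of information once the learner stops making mistakes. In simulations it looks unnecessary for Gradient Bandit, while they could not run the simulations with Exp3-IX. One may therefore hope that a better analysis, or a better estimator, would reach an error close to $1/n$.

### 1.2 Stable and Unstable Learning Rules

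To compute a likelihood, one replays a learning rule on the observed actions. Two replays of Gradient Bandit with close parameters stay close. Two replays of Exp3-IX repel each other: the one that gives the played action the smaller probability uses the larger importance weight, and lowers that probability further. Over $T$ trials, about $T/\sqrt n$ successive digits of the learning rate come to affect the policy.

This sensitivity does not by itself give a lower bound, since it also helps to locate the parameter afterwards. We show that the effect of these digits can be made to look like the sampling noise of a different learner.

### 1.3 Contributions

- In Section 3, we construct an adaptive task in which every estimator has risk at least $c/\sqrt n$ in a well-specified Exp3-IX model.
- In Section 4, we show that under constant feedback, a mixture of Exp3-IX learners imitates a Gradient Bandit with twice the learning rate. This rules out oracle inequalities with remainder $o(n^{-1/2})$, whatever their leading constant.
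- In Section 5, we give a matching upper bound, without truncation or any lower bound on the choice probabilities.
- Appendix A contains the proofs.

### 1.4 Related Work

The closest upper bounds are those of Aubert et al. (2024, 2025). The closest lower bound is that of Aubert et al. (2023). It concerns the estimation of a constant Exp3 learning rate when one action has zero loss, and comes from the disappearance of mistakes. Ours concern the policy, in tasks where both actions keep being played. To our knowledge, no minimax lower bound was known for this risk in these models. Petriconi et al. (2026) also observe a bandit learner, but estimate its beliefs about rewards.

Unstable replays are known in time series as non-invertible filters (Sorokin, 2011; Wintenberger, 2013). Section 4 is a nonlinear, approximate analogue of the fact that a non-invertible Gaussian moving average has an invertible counterpart with the same law (Brockwell and Davis, 1991). McGoff and Nobel (2020) show that least squares can fail for dynamical models of positive entropy. Lower bounds for sequential prediction (Jia et al., 2025) apply to forecasters who see only the past, whereas our estimators see the whole sample.

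We borrow two ideas from control and information theory. A trajectory that stays bounded under expanding dynamics reveals its initial condition at the rate of expansion (Elia, 2004; Sahai and Mitter, 2006; Kawan and Yüksel, 2019). Feedback based on the posterior can make informative outputs look like pure noise (Shayevitz and Feder, 2011). The reduction to testing mixtures (Tsybakov, 2009) and the mixture estimator of Section 5 (Yang and Barron, 1999) are classical.

## 2 FRAMEWORK AND NOTATIONS

### 2.1 Notations

We use the framework of Aubert et al. (2025). At trial $t\le n$, the learner sees a context $X_t$, chooses $A_t$ among $K$ actions, and receives the feedback $g_{A_t,t}\in[0,1]$. The context and the vector $(g_{a,t})_a$ are measurable with respect to the past $\mathcal F_{t-1}$. The rule that generates them is the *environment*. The target is
$$p^\star_t=\mathbb P(A_t=\cdot\mid\mathcal F_{t-1}).$$

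An estimator $\hat p=(\hat p_t)_t$ is any sequence of distributions computed from the observations. It may use knowledge of the environment, and it need not be predictable or belong to a model. We write $\mathrm{TV}$ for total variation and $\mathrm{KL}$ for Kullback–Leibler divergence.

### 2.2 Two Models of Learning

Both rules keep a score vector $w\in\mathbb R^K$, initially zero, and play $\pi=\mathrm{softmax}(w)$. Let $\mathbf 1_a$ be the $a$-th basis vector. After action $a$ and feedback $g$, the updates are
$$
\begin{aligned}
\text{Exp3-IX}(\eta,\gamma):&\quad w\leftarrow w-\frac{\eta}{\sqrt n}\,\frac{g}{\gamma/\sqrt n+\pi(a)}\,\mathbf 1_a,\\
\text{Gradient Bandit}(\theta):&\quad w\leftarrow w+\frac{\theta}{\sqrt n}\,g\,(\mathbf 1_a-\pi).
\end{aligned}
$$
The first rule reads $g$ as a loss (Neu, 2015), and is Exp3 when $\gamma=0$. The second reads $g$ as a reward (Mei et al., 2023). Its sign is the usual one, which Aubert et al. (2025) use in their proof, although their pseudo-code prints the opposite sign.

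A *partition-based model* $m$ splits the contexts into $D_m$ cells and runs a separate rule in each cell. Replaying it on the observations with parameters $\theta^m$ gives a predictable sequence $p^m_{\theta^m}$.

### 2.3 Stochastic Risk Functions

For a horizon $T\le n$, let
$$
\mathbf K_T(p)=\frac1T\sum_{t=1}^T\mathrm{KL}(p_t^\star,p_t),\qquad
\mathbf H_T^2(p)=\frac1{2T}\sum_{t=1}^T\sum_a\Big(\sqrt{p_t^\star(a)}-\sqrt{p_t(a)}\Big)^2 .
$$
Since $2\mathbf H_T^2\le\mathbf K_T$, we state lower bounds for $\mathbf H_T^2$ and upper bounds for $\mathbf K_T$.

## 3 LOWER BOUND IN AN ADAPTIVE TASK

Take two actions and one cell. Let $P_\eta$ be the law of $(A_1,\dots,A_n)$ under Exp3-IX$(\eta,\gamma)$, with $\gamma$ known.

**Theorem 1.** *Let $0\le\eta_0<\eta_1$, $\gamma\ge0$ and $\alpha\in(0,1/6]$. There exist $\kappa\in(0,1]$ and $c,C>0$ such that, for all large $n$, there are an environment with losses in $\{0,\kappa\}$ and a probability $\nu$ on $[\eta_1,\eta_1+1/n]$ with the following properties.*

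*(i) The mixture is close to $P_{\eta_0}$, although its components are far from it:*
$$
\mathrm{TV}\Big(\int P_\eta\,\nu(d\eta),\,P_{\eta_0}\Big)\le\alpha,
\qquad
\int\mathrm{TV}(P_\eta,P_{\eta_0})\,\nu(d\eta)\ge1-\alpha .
$$

*(ii) For every $T\in[C\sqrt n\log n,\,n]$ and every estimator $\hat p$ based on all $n$ trials,*
$$
\sup_{\eta\in\{\eta_0\}\cup[\eta_1,\eta_1+1/n]}P_\eta\Big(\mathbf H_T^2(\hat p)\ge\frac c{\sqrt n}\Big)\ge\frac13 .
$$

The environment is a known deterministic function of the past actions. The experimenter computes the posterior mean of the policy under the prior $\nu$. Up to a small offset, they penalize the action that this mean favors more than the learner $\eta_0$ does. In a categorization task, this amounts to choosing the category of the next object within one cell. Only the product $\kappa\eta$ matters, so losses in $\{0,1\}$ suffice when the learning rate ranges over $[0,R]$.

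The model is well specified, so the bias term of any oracle inequality vanishes and its remainder must be at least $c/(3\sqrt n)$. With high probability, the true choice probabilities stay close to $1/2$ throughout. The obstruction is therefore present while the learner is still making mistakes.

## 4 LOWER BOUND IN A CONSTANT TASK

When the two rules compete, the environment need not adapt at all.

**Theorem 2.** *For all $\diamondsuit\ge1$ and $\gamma\ge0$, there exists $\alpha>0$ such that the following holds. Fix $\eta>0$ and $\kappa\in(0,1]$. Take two actions, one cell, and $g_{a,t}=\kappa$ for all $a,t$. Let $T=T_n\le n$ satisfy*
$$T/(\sqrt n\log n)\to\infty,\qquad \kappa^2\eta^2T\le\alpha n.$$
*Let $\mathcal P$ be a family of candidates containing Gradient Bandit$(2\eta)$ and Exp3-IX$(\eta',\gamma)$ for all $\eta'\in[\eta,\eta+1/n]$. For all large $n$, if an estimator based on the first $T$ trials satisfies*
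$$
\mathbb E[\mathbf H_T^2(\hat p)]\le\diamondsuit\inf_{p\in\mathcal P}\mathbb E[\mathbf K_T(p)]+\Psi_n\quad\text{for every }p^\star, \tag{1}
$$
*then $\Psi_n\ge\kappa\eta/(500\sqrt n)$.*

A small enough $\kappa$ allows $T=n$. The choice $\kappa=1/2$, for which the loss is one minus the reward, allows $T$ proportional to $n$. The conclusion also holds if the infimum in (1) is moved inside the expectation, as in Aubert et al. (2025), since this only strengthens (1).

The value $2\eta$ has a simple heuristic explanation. Let $h=\kappa\eta/\sqrt n$. Near the uniform policy, Exp3-IX lowers the log-odds of the played action by $2h$. Instability keeps an observer's posterior variance of these log-odds near $8h$, so seeing the action raises their posterior mean by $4h$. The net change is $+2h$, which is the update of Gradient Bandit$(2\eta)$. A learner who always moves away from the last action thus appears to reinforce it.

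## 5 MATCHING UPPER BOUND

### 5.1 A Mixture Estimator

Fix $0<r<R$. Let $\mathcal M$ be a countable family of partition-based models with $\Sigma=\sum_me^{-D_m}<\infty$. Each cell runs Gradient Bandit, Exp3 or Exp3-IX, with every free parameter in $[r,R]$.

Give model $m$ the prior weight $e^{-D_m}/\Sigma$, and give its parameters independent log-uniform priors. Let $\hat p_t$ be the mean of $p^m_{\theta^m,t}$ under this prior, reweighted by $\prod_{s<t}p^m_{\theta^m,s}(A_s)$. With $\Lambda=\max(1,\log(R/r))$, set
$$
\mathrm{pen}(m)=\frac{1+\log\Sigma+D_m\big(1+2\log(4\Lambda T^2)\big)}T .
$$

**Theorem 3.** *For $n\ge R^2$, every environment, every $p^\star$, every $T\le n$ and every $m\in\mathcal M$,*
$$
\mathbb E[\mathbf K_T(\hat p)]\le3\inf_{\theta^m}\mathbb E[\mathbf K_T(p^m_{\theta^m})]+\mathrm{pen}(m)+\frac{4KR}{\sqrt n}.
$$
*If all cells of $m$ run Gradient Bandit, the factor $3$ becomes $1$ and the last term disappears.*

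**Corollary 4.** *Fix one such model with $K=2$, and let*
$$\mathcal R_T=\sup_{\text{environments}}\ \inf_{\hat p}\ \sup_{\theta^m}\ \mathbb E_{\theta^m}[\mathbf H_T^2(\hat p)].$$
*If some cell runs Exp3 or Exp3-IX, there is $C$ such that $\mathcal R_T\asymp n^{-1/2}$ for large $n$, uniformly over $C\sqrt n\log n\le T\le n$. Otherwise, $\mathcal R_T=O(\log T/T)$. Both statements also hold for $\mathbf K_T$.*

The upper bounds follow from Theorem 3. For the lower bound, present only contexts from the relevant cell and apply Theorem 1 with $\eta_0=r$ and $\eta_1=(r+R)/2$.

### 5.2 Comparison and Limitations

At $T=n$, Theorem 3 replaces $D_m\log^2n/\sqrt n$ by a term of order $K/\sqrt n+D_m\log n/n$. It does not subsume the inequality of Aubert et al. (2025). Their estimator belongs to a model, their leading constant can be close to one, and their infimum is inside the expectation. Our mixture serves to identify the optimal rate, and may be expensive to compute.

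The lower bounds are asymptotic, use two actions, and start at horizons of order $\sqrt n\log n$. Theorem 1 uses an adaptive environment, and Theorem 2 uses one slightly misspecified law. We do not determine the rate for a well-specified model in a non-adaptive environment.

## 6 CONCLUSION

The truncation at $\sqrt n$ trials can be removed for both learning rules. Doing so gives a nearly parametric rate for Gradient Bandit. For Exp3-IX, it removes the logarithmic factors and the number of cells from the $n^{-1/2}$ term, but no procedure can improve the exponent in the worst case.

---

# SUPPLEMENTARY MATERIAL

## A PROOFS

### A.1 Tools for the Lower Bounds

Label the actions $\pm1$. Let $Y_t=\mathbb 1\{A_t=1\}$ and $\mathcal F_t=\sigma(A_1,\dots,A_t)$. For any sequence, write $\Delta z_t=z_{t+1}-z_t$. We identify a policy with its probabilities $u_t$ of playing $+1$, and set $\|u\|_T^2=T^{-1}\sum_{t\le T}u_t^2$. The standard comparisons with total variation give
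$$
\mathbf H_T^2(p)\ge\tfrac12\|u-u^\star\|_T^2,\qquad \mathbf K_T(p)\ge2\|u-u^\star\|_T^2. \tag{2}
$$

For Theorem 1, set $h=\kappa\eta_1/\sqrt n$ and $\rho=\eta_0/\eta_1$. For Theorem 2, set $h=\kappa\eta/\sqrt n$ and $\rho=0$. We index Exp3-IX$(\eta',\gamma)$ by its step $k=\kappa\eta'/\sqrt n$, and write $P_k$ for its law. Let $\nu$ be uniform on
$$J=[h,\,h+h^{15}].$$
For large $n$, the corresponding learning rates lie in the intervals of the theorems. Let $\mathbf P=\nu(dk)P_k$ be the joint law of $k$ and the actions, $\mathbf E$ its expectation, and $\bar P=\int P_k\,\nu(dk)$.

Let $\sigma(x)=1/(1+e^{-x})$, $\gamma_n=\gamma/\sqrt n$ and $\phi=1/(\gamma_n+\sigma)$. Call trial $t$ *active* if $g_{A_t,t}=\kappa$. We have $u_t^k=\sigma(x_t^k)$, where $x^k_1=0$ and $x^k$ moves only at active trials, according to
$$
x_{t+1}^k=x_t^k+kf_t(x_t^k),\qquad f_t(x)=-A_t\,\phi(A_tx).
$$
Note that $f_t'(x)=-\phi'(A_tx)$ and $-\phi'(x)=e^{-x}(1+\gamma_n/\sigma(x))^{-2}$. Fix $\delta\in(0,1/6]$. For large $n$,
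$$
1\le\phi\le3\ \text{ and }\ 0\le f_t'\le2\ \text{ on }[-\tfrac12,\tfrac12],
\qquad e^{-2\delta}\le f_t'\le e^{2\delta}\ \text{ on }[-\delta,\delta]. \tag{3}
$$

Fix an action sequence, and let $x^k_{(j)}$ be the log-odds after $j$ active trials. For distinct $k,k'\in J$, define
$$
B_j=\frac{x^k_{(j)}-x^{\rho h}_{(j)}}{k-\rho h},\qquad
U_j=\frac{x^{k'}_{(j)}-x^k_{(j)}}{k'-k}-B_j .
$$
Then $B_0=U_0=0$. If $t$ is the $(j+1)$-th active trial, the mean value theorem gives
$$
\begin{aligned}
B_{j+1}&=(1+\rho ha_j)B_j+f_t(x^k_{(j)}),\\
U_{j+1}&=(1+k'a_j')U_j+(k'a_j'-\rho ha_j)B_j .
\end{aligned} \tag{4}
$$
Here $a_j$ is a value of $f_t'$ between $x^{\rho h}_{(j)}$ and $x^k_{(j)}$, and $a'_j$ is a value of $f_t'$ between $x^k_{(j)}$ and $x^{k'}_{(j)}$.

Let $j_0=\lceil5h^{-1}\log(1/h)\rceil$, and suppose that there are at least $N\ge j_0$ active trials. Call a step $k$ *confined* if $|x^k_{(j)}|\le\delta$ for all $j\le N$.

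**Lemma 5.** *For large $n$, the following hold for every such action sequence.*

*(a) If $k\in J$ is confined, then $|x^l_{(j)}-x^k_{(j)}|\le h^2$ for all $l\in J$ and $j\le j_0$.*

*(b) Suppose that $\rho h$ is confined. Let $S\subset J$ be a measurable set of confined steps such that $|U_{j_0}|\ge h^{-2}$ for all distinct $k,k'\in S$. Then $\nu(S)\le h^{-21}e^{-(1-3\delta)hN}$.*

*Proof.* (a) While the gap is at most $h^2$, both trajectories lie in $[-1/2,1/2]$. By (3), one update then multiplies the gap by at most $1+2k$ and adds at most $3h^{15}$. By induction, the gap stays below $3h^{15}j_0e^{2kj_0}=O(h^4\log(1/h))\le h^2$.

(b) Confinement gives $|B_j|\le1/((1-\rho)h)$. Whenever $|U_j|\ge h^{-2}$ and $j<N$, (3) and (4) yield
$$
|U_{j+1}|\ge(1+he^{-2\delta})|U_j|-\frac3{1-\rho}\ge e^{(1-3\delta)h}|U_j|.
$$
Hence $|U_N+B_N|\ge|U_N|/2\ge e^{(1-3\delta)h(N-j_0)}$. On the other hand, $|k'-k|\,|U_N+B_N|\le2\delta$. Since $e^{hj_0}\le h^{-6}$, the diameter of $S$ is at most $h^{-6}e^{-(1-3\delta)hN}$. Divide by the length $h^{15}$ of $J$. ∎

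Let $G$ be an event depending on $(k,A_1,\dots,A_T)$. Call it *$L$-thin* if, for every action sequence, the set of $k$ for which $G$ occurs has $\nu$-measure at most $e^{-L}$. Then $(\nu\otimes Q)(G)\le e^{-L}$ for every law $Q$ of the actions.

**Lemma 6.** *Let $G$ be $L$-thin. Let $(q_t)$ be a predictable policy with values in $(0,1)$, such that $q_t(1-q_t)\ge1/5$ for all $t\le T$ on $G$. Then*
$$\mathbf P\big(G,\ \|u^k-q\|_T^2\le L/(10T)\big)\le e^{-L/4}.$$

*Proof.* Let $Q$ be the law with policy $q$, and let $\ell=dP_k/dQ$ on $\mathcal F_T$. Put $\chi_t=(u_t^k-q_t)^2/(q_t(1-q_t))$. Under $Q$, the $t$-th factor of $\ell$ has conditional second moment $1+\chi_t$. Thus $\mathbb E_Q[\ell^2\prod_t(1+\chi_t)^{-1}]=1$.

On the event $G'$ of the statement, $\sum_t\chi_t\le L/2$. By the Cauchy–Schwarz inequality,
$$
\mathbf P(G')^2\le\mathbb E_{\nu\otimes Q}[\ell^2\mathbb 1_{G'}]\;(\nu\otimes Q)(G)\le e^{L/2}e^{-L}.\qquad\blacksquare
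$$

### A.2 Proof of Section 3

*Proof of Theorem 1.* Choose $\delta\le1/6$ such that $c_0=e^{-2\delta}-\rho e^{2\delta}>0$. Write $u^\circ=u^{\rho h}$ and $P_\circ=P_{\rho h}$. Below, the constants $C$ and $O(\cdot)$ depend on $\eta_0,\eta_1,\gamma$ but not on $\kappa$. The threshold for "large $n$" may depend on $\kappa$. Recall that $h\sqrt n=\kappa\eta_1$.

**The environment.** Define
$$
\bar u_t=\mathbf E[u_t^k\mid\mathcal F_{t-1}],\qquad v_t=\mathrm{Var}(u_t^k\mid\mathcal F_{t-1}),\qquad d_t=\bar u_t-u_t^\circ .
$$
Let $s_t=1$ if $d_t>2h$ and $s_t=-1$ otherwise, and set $g_{a,t}=\kappa\mathbb 1\{a=s_t\}$. This is a valid recursive definition, because $d_t$ depends only on actions and losses before time $t$. The policy of $\bar P$ is $\bar u$.

**Step 1: one update.** Let $k\le2h$, and let $p$ be the probability that learner $k$ gives to $s_t$. With $b=k/(\gamma_n+p)$,
$$
\Delta u_t^k=-s_t\,\psi\,\mathbb 1\{A_t=s_t\},\qquad \psi=\int_0^b\sigma'(\sigma^{-1}(p)-y)\,dy .
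$$
On the range of integration, $|\sigma''|\le\sigma'\le\sigma\le p$. Hence $\psi\le pb\le k$ and $|\psi-p(1-p)b|\le pb^2/2$. Also $|p^2b-kp|\le k\gamma_n$. Therefore, for every $p\in(0,1)$,
$$
0\le\psi\le k,\qquad p\psi=k\,u_t^k(1-u_t^k)+O(h/\sqrt n). \tag{5}
$$

**Step 2: the posterior variance is $O(h)$.** Define a predictable sequence by $o_1=1/2$ and
$$o_{t+1}=o_t-hs_to_t(1-o_t)+2h(Y_t-o_t).$$
It stays in $[0,1]$ when $h\le1/3$. For $k\in J$, let $e_t=u_t^k-o_t$. By (5), under $P_k$,
$$
e_{t+1}=\lambda_te_t+\beta_t+\xi_t,\qquad \lambda_t=1-2h-hs_t(1-u_t^k-o_t)\in[0,1-h].
$$
Here $|\beta_t|\le h^{3/2}$ for large $n$, and $\xi_t$ is a martingale difference with $|\xi_t|\le4h$.

Let $\Gamma_t=\mathbf E\cosh(e_t/\sqrt h)$. Hoeffding's lemma, the inequality $\cosh((1-h)y)\le(\cosh y)^{1-h}$ and Jensen's inequality give $\Gamma_{t+1}\le e^{9h}\Gamma_t^{1-h}$. As $\Gamma_1=1$, we get $\Gamma_t\le e^9$ for all $t$. Since $u_t^k-\bar u_t=e_t-\mathbf E[e_t\mid\mathcal F_{t-1}]$,
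$$
\mathbf Ev_t^4\le\mathbf E(u_t^k-\bar u_t)^8\le Ch^4. \tag{6}
$$

**Step 3: the posterior mean follows $u^\circ$ within $O(h)$.** Let $\tau$ be the first $t\le n$ such that
$$|u_t^\circ-1/2|>\delta/10,\qquad\text{or}\qquad |d_t|>h^{1/4},\qquad\text{or}\qquad v_t>h^{1/4},$$
with $\tau=n+1$ if there is none. The event $\{t<\tau\}$ belongs to $\mathcal F_{t-1}$. On it, $V_t:=u_t^\circ(1-u_t^\circ)\ge1/5$ and $\bar u_t\in[0.4,0.6]$. Bayes' formula gives
$$
\mathbf E[u_t^k\mid\mathcal F_t]=\bar u_t+v_t\,\frac{Y_t-\bar u_t}{\bar u_t(1-\bar u_t)} .
$$
Together with (5), this shows that $|\Delta\bar u_t|+|\Delta u_t^\circ|\le z_t:=4v_t+3h$ on $\{t<\tau\}$.

Put $\omega_t=h(|d_t|+v_t+n^{-1/2})$. The posterior mean of $u_t^k(1-u_t^k)$ is $\bar u_t(1-\bar u_t)-v_t$. The conditional probabilities of $s_t$ under $\bar P$ and $P_\circ$ differ by $|d_t|$. So (5) and the tower property yield
$$
\begin{aligned}
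\mathbf E[\Delta\bar u_t\mid\mathcal F_{t-1}]&=-s_thV_t+O(\omega_t),\\
\mathbf E[\Delta u^\circ_t\mid\mathcal F_{t-1}]&=-s_t\rho hV_t+O(\omega_t).
\end{aligned} \tag{7}
$$

Let $\mu_t=d_t-2h$, so that $\mu_t|\mu_t|=s_t\mu_t^2$, and let $c_1=(1-\rho)/6$. On $\{t<\tau\}$ we have $\omega_t=o(h)$, hence $s_t\mathbf E[\Delta\mu_t\mid\mathcal F_{t-1}]\le-c_1h$. Taylor's formula and $z_t\ge h$ give, on this event,
$$
\begin{aligned}
\mathbf E\big[|\mu_{t+1}|^3-|\mu_t|^3\mid\mathcal F_{t-1}\big]
&\le-3c_1h\mu_t^2+3|\mu_t|z_t^2+z_t^3\\
&\le-c_1h\mu_t^2+Cz_t^4/h .
\end{aligned}
$$
Summing over $t<\tau$ and using (6), we obtain $\mathbf E|\mu_\tau|^3+c_1h\,\mathbf E\sum_{t<\tau}\mu_t^2\le Cnh^3$. Consequently,
$$
\mathbf E\sum_{t<\tau}d_t^2\le C\kappa^2,\qquad \mathbf E|d_\tau|^3\le Ch. \tag{8}
$$

**Step 4: the mixture is close to $P_\circ$.** By (6) and (8), the second and third conditions defining $\tau$ trigger it with probability $o(1)$. For the first, consider
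$$W_t=u_t^\circ-\rho\bar u_t-\tfrac{1-\rho}2=(1-\rho)\big(u_t^\circ-\tfrac12\big)-\rho d_t .$$
This process starts at zero. Before $\tau$, its increments are bounded by $z_t$, and by (7) their conditional means are $O(\omega_t)$. Therefore, by (6) and (8),
$$
\mathbf E|W_\tau|\le C\,\mathbf E\sum_{t<\tau}\omega_t+\Big(\sum_{t\le n}\mathbf Ez_t^2\Big)^{1/2}\le C\kappa .
$$
It follows that $\mathbf E|u_\tau^\circ-1/2|\le C\kappa+o(1)$. Markov's inequality gives $\mathbf P(\tau\le n)\le C\kappa$ for large $n$.

Let $P'$ use the policy $\bar u_t$ for $t<\tau$ and $u_t^\circ$ afterwards. Then $\mathrm{TV}(\bar P,P')\le\mathbf P(\tau\le n)$. By the chain rule and (8),
$$\mathrm{KL}(P',P_\circ)\le\mathbf E\sum_{t<\tau}d_t^2/V_t\le C\kappa^2.$$
Pinsker's inequality now gives
$$
\mathrm{TV}(\bar P,P_\circ)\le C\kappa. \tag{9}
$$

**Step 5: the components are far from $P_\circ$.** Let $336h^{-1}\log n\le T\le n$ and $N=\lceil T/4\rceil$. Let $G$ be the event that $|x_t^k|\le\delta$ and $|x_t^{\rho h}|\le\delta$ for all $t\le T$, and that at least $N$ of the first $T-1$ trials are active.

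By (6), $\max_{t\le n}|u_t^k-\bar u_t|\le\delta/20$ with probability $1-O(nh^4)$. If also $\tau>n$, both policies stay within $\delta/5$ of $1/2$, so their log-odds stay in $[-\delta,\delta]$. Before $\tau$, each trial is active with conditional probability at least $0.4$. With Azuma's inequality, we get $\mathbf P(G)\ge1-C\kappa$ for large $n$, uniformly in $T$.

To show that $G$ is thin, fix an action sequence and two steps $k\ne k'$ for which $G$ occurs. We claim that $B_j\ge0$ implies $B_{j+1}\ge1$ for $j<j_0$. Let $t$ be the $(j+1)$-th active trial, so that $A_t=s_t$.

- If $s_t=-1$, then $f_t(x_t^k)\ge1$, and the claim follows from (4).
- If $s_t=1$, then $d_t>2h$. Lemma 5(a) gives $|\bar u_t-u_t^k|\le h^2$, so $x_t^k-x_t^{\rho h}\ge4(2h-h^2)$. Hence $B_j\ge4$ and $B_{j+1}\ge B_j-3\ge1$.

Thus $B_j\ge1$ for $1\le j\le j_0$. By (3), $k'a_j'-\rho ha_j\ge c_0h$ and $a_j'\ge0.7$. So (4) gives $U_1=0$, $U_2\ge c_0h$, and
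$$U_{j_0}\ge c_0h(1+0.7h)^{j_0-2}=h^{-5/2+o(1)}\ge h^{-2}.$$
Since $h^{-21}e^{-hT/8}\le e^{-hT/16}$, Lemma 5(b) shows that $G$ is $(hT/16)$-thin. Lemma 6 and the definition of total variation then give, for large $n$,
$$
\begin{aligned}
\mathbf P\big(\|u^k-u^\circ\|_T^2>h/160\big)&\ge1-C\kappa,\\
\int\mathrm{TV}(P_k,P_\circ)\,\nu(dk)\ge\mathbf P(G)-(\nu\otimes P_\circ)(G)&\ge1-C\kappa.
\end{aligned} \tag{10}
$$

**Step 6: conclusion.** Choose $\kappa$ such that $C\kappa\le\alpha$ in (9) and (10). This proves (i).

For (ii), let $F=\{\|\hat u-u^\circ\|_T^2<h/640\}$, an event that depends only on the actions. If $P_\circ(F)\le2/3$, then by (2), $\mathbf H_T^2(\hat p)\ge h/1280$ with $P_\circ$-probability at least $1/3$.

Otherwise, $F$ and the first event in (10) occur together with $\mathbf P$-probability at least $2/3-2\alpha\ge1/3$. On their intersection, the triangle inequality gives $\|\hat u-u^k\|_T^2\ge h/640$. So for some $k\in J$, $\mathbf H_T^2(\hat p)\ge h/1280$ with $P_k$-probability at least $1/3$. ∎

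### A.3 Proof of Section 4

*Proof of Theorem 2.* Let $\delta=10^{-6}/\diamondsuit$. Here the constants $C$ depend only on $\gamma$, while the threshold for "large $n$" may depend on all parameters. Every trial is active, and $h^2T\le\alpha$.

Let $Q$ be the law of Gradient Bandit$(2\eta)$. Its policy is $q_t=\sigma(y_t)$, where $y_1=0$ and $\Delta y_t=4h(Y_t-q_t)$. Write $x_t=x_t^k$ and $u_t=u_t^k$. When $|x_t|\le\delta$,
$$
\Delta x_t=-k\,\frac{Y_t-u_t}{u_t(1-u_t)}+O(h/\sqrt n). \tag{11}
$$

**Step 1: distance between the two rules.** Let $\tau$ be the first $t\le T$ with $\max(|x_t|,|y_t|)>\delta$, and $\tau=T+1$ if there is none. This time depends on $k$. Put $d_t=x_t-y_t$. For $t<\tau$ and large $n$, under $P_k$,
$$
\mathbb E_k[\Delta d_t\mid\mathcal F_{t-1}]=-4h(u_t-q_t)+O(h/\sqrt n),
$$
$$
|\Delta d_t|\le k(1+e^\delta)+4h\sigma(\delta)\le4h(1+\delta).
$$
Moreover $4(u_t-q_t)d_t\ge(1-\delta)d_t^2$, because $4\sigma'\ge1-\delta$ on $[-\delta,\delta]$. Since $C|d_t|h/\sqrt n\le2\delta hd_t^2+o(h^2)$, we obtain
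$$
\mathbb E_k[d_{t+1}^2-d_t^2\mid\mathcal F_{t-1}]\le-2h(1-2\delta)d_t^2+16h^2(1+3\delta).
$$
Summing over $t<\tau$ gives $\mathbb E_kd_\tau^2\le Ch^2T$ and
$$
\frac18\,\mathbb E_k\sum_{t<\tau}d_t^2\le(1+7\delta)hT. \tag{12}
$$
By (11) and $T\le n$, also $\mathbb E_kx_\tau^2\le Ch^2T$. Hence $P_k(\tau\le T)\le C\alpha/\delta^2$. We choose $\alpha$ so that this is at most $\delta$.

**Step 2: a thin event of high probability.** Let $Z=\sum_{t\le j_0}(1+h)^{-t}x_t$ and
$$
G=\Big\{\tau>T,\quad\max_{t\le j_0}|x_t|\le h^{2/5},\quad|Z|\ge h^{-2/5}\Big\}.
$$
Let $\tau'$ be the first time at which $|x_t|>h^{2/5}$. By (11), $\mathbf Ex_{\tau'\wedge j_0}^2\le Ch^2j_0=o(h^{4/5})$, so $\mathbf P(\tau'\le j_0)\to0$.

We have $Z=\sum_{s<j_0}c_s\Delta x_s$, with $c_s=h^{-1}\big((1+h)^{-s}-(1+h)^{-j_0}\big)$ and $\sum_sc_s\le h^{-2}$. On $\{\tau'>j_0\}$, (11) shows that $Z$ differs by at most $C/(\kappa\eta)$ from
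$$
M=-\sum_{s<j_0\wedge\tau'}c_sk\,\frac{Y_s-u_s}{u_s(1-u_s)} .
$$
In the filtration enlarged by $k$, the sum $\sqrt hM$ is a martingale. Its increments are bounded by $C\sqrt h$, and its conditional variances sum to $2+o(1)$ in probability.

A centered martingale array with uniformly vanishing increments, whose conditional variances sum in probability to a constant, is asymptotically normal with that variance (Hall and Heyde, 1980, Corollary 3.1). Thus $\sqrt hZ$ converges in law to $\mathcal N(0,2)$. It follows that $\mathbf P(G)\ge1-2\delta$ for large $n$.

Now fix an action sequence and $k\ne k'$ for which $G$ occurs. By Lemma 5(a), $a_j'=1+O(h^{2/5})$ for $j<j_0$. Hence, uniformly in $t\le j_0$,
$$\Pi_t:=\prod_{j<t}(1+k'a_j')=(1+h)^t\big(1+O(h^{3/10})\big).$$
Since $\rho=0$ and $B_j=x_{j+1}/k$, solving (4) gives
$$
\frac{U_{j_0}}{\Pi_{j_0}}=\frac{k'}k\sum_{t\le j_0}\frac{a'_{t-1}x_t}{\Pi_t}=Z+O(h^{-3/10}).
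$$
So $|U_{j_0}|\ge\Pi_{j_0}\ge h^{-2}$. Apply Lemma 5(b) with $N=T-1$. Since $hT/\log n\to\infty$, the event $G$ is $(1-4\delta)hT$-thin.

**Step 3: the mixture imitates Gradient Bandit.** Let $\tilde P_k$ use the policy $u_t^k$ for $t<\tau$ and $q_t$ afterwards. Set $\tilde{\mathbf P}=\nu(dk)\tilde P_k$ and $P^\star=\int\tilde P_k\,\nu(dk)$. Then $\mathrm{TV}(P^\star,\bar P)\le\delta$ and $\tilde{\mathbf P}(G)=\mathbf P(G)$. We use the identity
$$
\mathrm{KL}(P^\star,Q)=\int\mathrm{KL}(\tilde P_k,Q)\,\nu(dk)-\mathrm{KL}(\tilde{\mathbf P},\nu\otimes P^\star).
$$
The divergence between Bernoulli laws with log-odds $x$ and $y$ is at most $(x-y)^2/8$. By (12), the first term is therefore at most $(1+7\delta)hT$. Data processing on the thin event $G$ gives
$$
\mathrm{KL}(\tilde{\mathbf P},\nu\otimes P^\star)\ge\tilde{\mathbf P}(G)\log\frac1{(\nu\otimes P^\star)(G)}-\log2\ge(1-6\delta)hT-\log2 .
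$$
The leading terms cancel, and for large $n$,
$$
\mathbb E^\star[\mathbf K_T(q)]=T^{-1}\mathrm{KL}(P^\star,Q)\le14\delta h. \tag{13}
$$

**Step 4: conclusion.** Apply (1) under each $P_k$, where the bias is zero, and under $P^\star$. With (2) and (13), this gives
$$
\mathbf E\|\hat u-u^k\|_T^2\le2\Psi_n,\qquad \mathbb E^\star\|\hat u-q\|_T^2\le4\Psi_n+70\diamondsuit\delta h .
$$
Lemma 6 with $L=hT/2$ shows that $\|u^k-q\|_T^2>h/20$ with $\mathbf P$-probability at least $1-3\delta$. By the triangle inequality and Markov's inequality,
$$
\begin{aligned}
1-3\delta&\le\mathbf P\big(\|\hat u-u^k\|_T^2\ge h/80\big)+P^\star\big(\|\hat u-q\|_T^2\ge h/80\big)+\delta\\
&\le480\,\Psi_n/h+5600\diamondsuit\delta+\delta .
\end{aligned}
$$
With our choice of $\delta$, this implies $\Psi_n\ge h/500$. ∎

### A.4 Proof of Section 5

*Proof of Theorem 3.* Fix $m$, $\theta^m$ and the observations, and write $p_t=p^m_{\theta^m,t}$. If the cell visited at trial $t$ runs Exp3-IX$(\eta,\gamma)$, possibly with $\gamma=0$, let
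$$b_t=\frac{\eta\, g_{A_t,t}}{\gamma+\sqrt n\,p_t(A_t)}.$$
If it runs Gradient Bandit, let $b_t=0$. For each cell, set $\zeta=(4T^2)^{-1}\prod_t(1+2b_t)^{-1}$, where the product is over the trials $t\le T$ in that cell.

Perturb each free parameter of the cell by a factor in $[e^{-\zeta},e^\zeta]$, and let $w'$ be the resulting scores. Put $\Omega=\max_a(w'_a-w_a)-\min_a(w'_a-w_a)$. The log-probabilities of the two replays differ by at most $\Omega$. We claim that $\Omega\le1/T$ throughout.

- **Exp3-IX.** The perturbed decrement equals $b_t$ times a factor between $e^{-(\Omega+2\zeta)}$ and $e^{\Omega+2\zeta}$. While $\Omega+2\zeta\le1$, an update therefore multiplies $\Omega+2\zeta$ by at most $1+2b_t$. This quantity starts at $2\zeta$, so by induction it never exceeds $1/(2T^2)$.
- **Gradient Bandit.** The update has Jacobian $I-\theta g\,(\mathrm{diag}\,\pi-\pi\pi^\top)/\sqrt n$. This matrix is symmetric with eigenvalues in $[0,1]$, so the update is nonexpansive in Euclidean norm. Perturbing $\theta$ adds at most $2\sqrt2\,\zeta$ per trial. Hence $\Omega\le\sqrt2\|w'-w\|_2\le4T\zeta=1/T$.

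Every such perturbation thus has partial likelihood at least $e^{-1}\prod_{t\le T}p_t(A_t)$. Within model $m$, these perturbations have prior mass at least $\prod_{\text{cells}}(\zeta/\Lambda)^2$. The product $\prod_{t\le T}\hat p_t(A_t)$ is the prior mean of the partial likelihood, so
$$
\sum_{t\le T}\log\frac{p_t(A_t)}{\hat p_t(A_t)}\le T\,\mathrm{pen}(m)+2\sum_{t\le T}\log(1+2b_t). \tag{14}
$$
Finally, by Jensen's inequality,
$$
\mathbb E[\log(1+2b_t)\mid\mathcal F_{t-1}]
\le\sum_ap_t^\star(a)\log\frac{p_t(a)+2R/\sqrt n}{p_t(a)}
\le\mathrm{KL}(p_t^\star,p_t)+\frac{2KR}{\sqrt n}.
$$
Add $\sum_{t\le T}\log(p_t^\star(A_t)/p_t(A_t))$ to both sides of (14), take expectations and divide by $T$. This gives the stated inequality. If all cells run Gradient Bandit, the last sum in (14) is zero, which gives the second statement. ∎
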